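# Classification and Regression from Small Latent Structure Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple latent structure model attaches a response to each of $L$ random dot product graphs. The graphs have separate vertex sets, and the latent vectors of each lie on its own unknown Bezier curves through the origin. Estimating the parameters of each graph and regressing on the estimates requires large graphs. We determine how many vertices are actually needed. For nondegenerate curves, we show that every invariant rational function of the parameters, including the Beta parameters along the curves, is a ratio of two linear combinations of subgraph densities. Linear regression on such features is therefore possible at rate $L^{-1/2}$ from graphs of a fixed size. When the error law is unspecified, no other feature has this property. Logistic classification needs growing graphs, but order $\sqrt{\log L/\log\log L}$ vertices suffice to match an oracle that knows the shapes of the curves. The same size gives rate $L^{-1/2+o(1)}$ for the Beta parameters of a single curve with independent control points. Lower bounds show that these sizes are optimal up to constants.

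*Keywords:* latent structure models, random dot product graph, graph classification, subgraph densities, incidental parameters

# 1 Introduction

Many network studies record one graph and one response for each subject. A convenient model for each graph is the random dot product graph (RDPG) [22], in which vertices carry latent vectors and edge probabilities are inner products. The latent structure model (LSM) of Athreya et al. [3] draws these vectors from a parametric distribution along a curve.

The multiple latent structure model (MLSM) of [2] turns this into a supervised learning problem. Each graph has its own vertices, its own Bezier curves starting at the origin, and its own distribution along them. The response depends on features such as the Beta parameters of that distribution or the angle between two curves. The method of [2] embeds each graph, estimates its features, and regresses on the estimates. Its consistency is stated in the limit where every graph is large.

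Recruiting subjects, however, increases the number of graphs $L$ and leaves their size $n$ unchanged. The human connectome data in [2] have $L=516$ and $n=84$. A covariate measured with variance of order $1/n$ generally biases a slope by order $1/n$, so plug-in inference needs $n\gg\sqrt L$. We ask what size the best method needs. The table gives the answer, up to constants, for estimating the coefficients at rate $L^{-1/2}$.

| Features | Linear regression | Logistic classification |
|---|---|---|
| Beta parameters of one curve with independent control points | bounded | $\sqrt{\log L/\log\log L}$, for rate $L^{-1/2+o(1)}$ |
| Rational functions of the shapes of the curves | bounded | $\sqrt{\log L/\log\log L}$ |
| Rational features that vary with the mixture weights | bounded | $\log L/\log\log L$ |
| The angle between two lines | $\sqrt{\log L}$ | $\sqrt{\log L}$ |

The features of a small graph cannot be estimated accurately. We show that they can be estimated without bias up to an unknown positive weight, and such a weight does no harm in an estimating equation. The square roots arise because a graph on $n$ vertices does this for polynomials in the features of degree proportional to $n^2$. This holds even for the Beta parameters, although the graph contains only $n$ draws from the Beta distribution.

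Earlier theory for LSMs lets the graph grow [1, 3, 20]. Bickel et al. [5] identify network parameters from the subgraph densities of one large graph. Dharmawan and Chin [9] show that no fixed order of subgraph suffices for every number of latent rays. Identification from densities does not settle our problem, since small graphs reveal only averages of densities over a heterogeneous population.

Ours is an incidental parameter problem [17], and the closest methods come from panel data. Bonhomme's functional differencing [6] seeks moment conditions free of the incidental parameters, and Dhaene and Weidner [8] study approximate ones. Orthogonalization to order $q$ permits $L=o(n^q)$ units with $n$ observations each [7], and Beyhum et al. [4] obtain exponentially small bias for average effects. We construct exact moment conditions for latent structure graphs, characterize the features that admit them, and find sharp graph sizes, well below $\log L$, in cases where they do not exist.

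Section 2 gives the model, the estimators and the theorems. Section 3 specializes them to the two kinds of features used in [2], and Section 4 discusses their limits. All proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

Graphs are simple and undirected. Given latent vectors $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(x_i^\top x_j)$. If the graphs have different sizes, $n$ is a lower bound and surplus vertices are discarded.

A *statistic of order $m$* is a function of the adjacency matrix on $m$ ordered vertices. Its expectation is a linear combination of densities of subgraphs with at most $m$ vertices. The letters $c,C$ denote positive constants that do not depend on $n$ or $L$ and may change from line to line.

## 2.2 Definitions and Models

**Definition 1** (Anchored Bezier LSM [2]). Let
$$p_k(t)=\sum_{r=1}^R b_{kr}t^r,\qquad b_{kr}\in\mathbb R^d,\quad k=1,\dots,K.$$
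The vectors $b=(b_{kr})$ are an invertible linear transform of the Bezier control points. For positive weights $\alpha$ summing to one and $\theta\in(0,\infty)^2$, put $\omega=(b,\alpha,\theta)$. Let $F_\omega$ be the law of $p_k(t)$ when $k\sim\alpha$ and $t\sim\mathrm{Beta}(\theta_1,\theta_2)$ are independent. We call $\omega$ *admissible* if $p_j(s)^\top p_k(t)\in[0,1]$ for all $j,k$ and $s,t\in[0,1]$. The graph then has i.i.d. latent vectors from $F_\omega$. We write $\mathcal C_b=\bigcup_k p_k(\mathbb R)$.

We assume $d\le KR$, which loses nothing because the curves span at most $KR$ dimensions. We also assume $d\ge2$, except in the case $K=R=d=1$.

**Definition 2** (Features). A *rational feature* is a real rational function of $\omega$ that is invariant under orthogonal maps of $\mathbb R^d$ and under relabeling of the curves. It is a *shape feature* if it depends only on $b$ and is also invariant under the rescalings $p_k(t)\mapsto p_k(\lambda_kt)$, $\lambda_k\ne0$.

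**Example 1.** The parameters $\theta_1,\theta_2$ and the symmetric polynomials in $\alpha$ are rational features. So are the inner products of the control points when $K=1$. When $K=2$, the squared cosine of the angle between the curves at the origin is a shape feature. The angle itself is not rational.

**Definition 3** (Supervised MLSM). The triples $(\omega_\ell,A^{(\ell)},y_\ell)$, $\ell\le L$, are i.i.d., and $\omega_\ell$ is unobserved with unknown law $\Pi$. Given $\omega$, the graph follows Definition 1, the response is independent of the graph, and
$$E[y\mid\omega]=\mu_\beta(\omega):=\mu(\beta^\top\varphi(\omega)).$$
Here $\varphi$ is a known vector of functions and $Ey^2<\infty$. In *regression*, $\mu(z)=z$. In *classification*, $y\in\{0,1\}$ and $\mu(z)=e^z/(1+e^z)$. The *oracle* $\hat\beta^\circ$ is the least squares or logistic maximum likelihood estimator computed from the true $\varphi(\omega_\ell)$.

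## 2.3 Main Results

Every subgraph density is a rational feature. Our first theorem gives the converse.

**Theorem 1** (Features are ratios of densities). *There is a set of coefficient arrays $b$, called regular, that contains a nonempty Zariski open set and, when $KR=d$, every basis of $\mathbb R^d$. For every vector $u$ of rational features there are $m$ and statistics $\hat D,\hat N$ of order $m$ such that*
$$E_\omega\hat N=u(\omega)\,E_\omega\hat D,\qquad E_\omega\hat D>0,\tag{1}$$
*at every admissible $\omega$ where $b$ is regular and $u$ is defined.*

*If $u$ consists of shape features, the statistics can be chosen so that*
$$E[\hat N\mid X]=u(b)\,E[\hat D\mid X],\qquad E[\hat D\mid X]\ge0,\tag{2}$$
*whenever the latent vectors lie on $\mathcal C_b$. Then (1) holds for any latent distribution on $\mathcal C_b$ with infinite support on each curve.*

For regression we use one part of each graph as an instrument for another, as is done with repeated measurements [15]. Compute $\hat N'_\ell$ and $(\hat D''_\ell,\hat N''_\ell)$ on two disjoint sets of $m$ vertices of graph $\ell$, and set
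$$\hat\beta=\Big(\sum_\ell \hat N'_\ell\hat N_\ell''^\top\Big)^{-1}\sum_\ell \hat N'_\ell\hat D''_\ell\,y_\ell.\tag{3}$$

**Theorem 2** (Regression from graphs of fixed size).

*(a) Consider regression on a vector $\varphi=u$ of rational features. Suppose that $\Pi$-almost surely $b$ is regular and $u$ is defined, and that no nontrivial linear combination of the entries of $u$ vanishes almost surely. For fixed $n\ge2m$, the estimator (3) satisfies*
$$\sqrt L(\hat\beta-\beta)\Rightarrow\mathcal N(0,H^{-1}VH^{-1}),$$
*where $H=E[\hat N'\hat N''^\top]$ and $V=E[(\hat D''y-\beta^\top\hat N'')^2\hat N'\hat N'^\top]$.*

*(b) Let $\varphi$ be a continuous real function on a closed ball of admissible parameters. Suppose it does not agree almost everywhere with a rational feature. Then for every $n$, the slope in $E[y\mid\omega]=\beta_0+\beta_1\varphi(\omega)$ is not identified by the law of $(A,y)$.*

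Sample versions of $H$ and $V$ give asymptotically valid confidence sets.

*Remark 1* (The role of the anchor). Without the constraint $p(0)=0$ of [2], reversing the curve exchanges $\theta_1$ and $\theta_2$. An orientation convention repairs this for one large graph. However, every ratio of densities is a rational function invariant under reversal, so $\theta_1$ is not such a ratio. The proof of part (b) then shows that its coefficient is unidentified at every fixed size.

To match the oracle, and to classify, we need weighted estimators of polynomials of high degree in $u$. For a polynomial $Q$ of degree at most $B$, its *blossom* $Q^\flat(z_1,\dots,z_B)$ is the unique symmetric function that is affine in each argument and satisfies $Q^\flat(z,\dots,z)=Q(z)$ [18]. Evaluated at data, it is a U-statistic. We clear denominators with
$$M(s)=\sum_{i=k}^{C_0k}\binom{C_0k}{i}(s/2)^i(1-s/2)^{C_0k-i},$$
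where $C_0$ is a large integer. This polynomial is divisible by $s^k$ and is close to one for positive $s\le1$ away from zero.

For a prime $q>m$, label $mq$ vertices by $\{1,\dots,m\}\times\mathbb F_q$ and form the $q^2$ blocks
$$\{(i,\,vi+v'):1\le i\le m\},\qquad v,v'\in\mathbb F_q.\tag{4}$$
Two blocks share at most one vertex, hence no edge. Blocks with the same slope $v$ are disjoint.

---

**Algorithm 1:** Weighted estimator of $P(u)$ from one graph.

**Data:** $A$; statistics from Theorem 1, scaled to have entries in $[-1,1]$; a lower bound $\delta>0$ for $E_\omega\hat D$; a polynomial $P$ of degree at most $k$.

**Result:** A statistic $T(P)$, linear in $P$.

1. For shape features, take all but one of the blocks (4), with $n/2m<q\le n/m$. Otherwise take $2\lfloor n/2m\rfloor$ disjoint blocks of $m$ vertices. Call the number of blocks $2B$.
2. Pair the blocks. In each pair, toss a fair coin to choose a main block and a control block. Use the same coins for all $P$.
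3. Let $Y_1,\dots,Y_B$ be the values of $(\hat D,\hat N)$ on the main blocks. Let $\bar D'$ be the mean of $\hat D$ on the control blocks.
4. With $Q(s,v)=M(s)P(v/s)$, return $T(P)=1\{\bar D'\ge\delta/2\}\,Q^\flat(Y_1,\dots,Y_B)$.

---

In the next two theorems, $\Pi$ is supported on a known compact set $\Omega$ of admissible parameters on which $b$ is regular and the features are defined. For some $\delta_0>0$, we assume that $E\varphi\varphi^\top\succeq\delta_0I$, that $Ey^2\le1/\delta_0$, and that $\beta$ lies in a known compact box $\mathcal B$ at distance at least $\delta_0$ from its boundary. The conclusions are uniform over these models.

**Theorem 3** (Matching the oracle). *Let $u$ be a vector of rational features. Put $J=n^2$ if they are shape features, and $J=n$ otherwise. Let $n,L\to\infty$. There is an estimator with*
$$\sqrt L(\hat\beta-\hat\beta^\circ)\xrightarrow{p}0$$
*in each of the following cases:*

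*(a) regression on $\varphi=u$, however slowly $n$ grows;*

*(b) classification on $\varphi=u$, if $J\log J\ge C\log L$;*

*(c) either problem with $\varphi=f(u)$, where $f$ is real analytic near a closed box containing $u(\Omega)$, if $J\ge C\log L$.*

The Beta parameters are not shape features, so for them Theorem 3(b) asks for order $\log L/\log\log L$ vertices. A different construction reduces this to its square root.

**Theorem 4** (Classification on the Beta parameters). *Let $K=1$, $R=d$ and $\varphi=(1,\theta_1,\theta_2)$. For all large $n$, there is an estimator in the classification problem with*
$$E\|\hat\beta-\beta\|\le e^{Cn^2}\big(L^{-1/2}+e^{-cn^2\log n}\big).$$
*In particular, $C\sqrt{\log L/\log\log L}$ vertices per graph give rate $L^{-1/2+O(1/\log\log L)}$.*

For the lower bounds, call an analytic function on $[-1,1]$ *multivalued* if its continuation along some closed path in $\mathbb C$ returns a different germ.

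**Theorem 5** (Necessary graph sizes). *Let $y$ be binary with mean $\mu_\beta(\omega)\in(0,1)$, and let $\varphi$ be continuous. Let $\nu$ be the average of the uniform laws on finitely many line segments $\omega(s)$, $s\in[-1,1]$, of admissible parameters. Put $J=n$ if only $\alpha$ varies along each segment, and $J=n^2$ otherwise. Consider two cases.*

*(a) The link is logistic and $\beta^\top\varphi(\omega(s))$ is a nonconstant rational function on each segment. Put $\varepsilon=e^{-CJ\log J}$.*

*(b) The function $\mu_\beta(\omega(s))$ is multivalued on each segment. Put $\varepsilon=e^{-CJ}$.*

*For every $n\ge2$ and $\|\beta'-\beta\|\le\varepsilon$, there is a law $\Pi$ with $\nu/2\le\Pi\le3\nu/2$ such that $(\Pi,\beta)$ and $(\nu,\beta')$ give the same law of $(A,y)$.*

Every estimator therefore errs by at least $\varepsilon/2$ with probability at least $1/2$ under one of two models, whatever the value of $L$. Moreover $\varepsilon\ge L^{-1/4}$ when $J\log J\le c\log L$ in case (a), and when $J\le c\log L$ in case (b). Allowing several segments lets $\nu$ satisfy the design condition above. This gives the lower bounds in the table, with the angle treated in Section 3.2.

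*Remark 2* (Prediction). On a new graph with $n'$ vertices, the ratio of the block averages of $\hat N$ and $\hat D$ estimates $u$ with error $O_P(n'^{-1/2})$. Under Theorem 2(a) or Theorem 3, training on small graphs thus predicts its mean response with error $O_P(L^{-1/2}+n'^{-1/2})$.

# 3 Applications

## 3.1 Beta Parameters along a Curve

Theorem 4 of [2] concerns one curve of degree $R<d$ and responses $y\sim\mathcal N(\theta^\top\beta,\sigma^2)$. If the control points are independent, restricting to their span gives $R=d$, and every such curve is regular. For the Beta family, Theorem 2(a) then gives asymptotic normality with a graph size depending only on $R$. Theorem 3(a) gives the oracle's limiting distribution as soon as the sizes diverge.

For $R=d=1$ the ratios are short. Writing $\tau$ for homomorphism density and $P_j$ for the path on $j$ vertices,
$$\theta_1+\theta_2=\frac{2\tau(P_4)-2\tau(K_{1,3})}{\tau(P_2\sqcup P_3)-2\tau(P_4)+\tau(K_{1,3})}.$$
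This follows by substituting the Beta moments into $\tau(G)=\prod_vE[x^{\deg v}]$.

## 3.2 The Angle between Hemispheres

The connectome analysis in [2] uses two rays, that is, a degree corrected block model with two blocks. Let $u$ be the squared cosine of their angle. Split ten vertices into pairs numbered $0,\dots,4$. Let $d_{ij}$ and $\pi_{ij}$ be the determinant and permanent of the $2\times2$ submatrix of $A$ between pairs $i$ and $j$. Put
$$S_1=d_{01}d_{12}d_{34}d_{40}\,d_{02}d_{03}\pi_{23},\qquad S_2=d_{01}d_{12}d_{34}d_{40}\,\pi_{02}\pi_{03}d_{23}.$$

Given $X$, the seven factors in each product are independent. Both products have mean zero unless every pair has one vertex on each ray. In that case, up to the product of the four latent norms, $\pi_{ij}$ has mean $1+u$ and $d_{ij}$ has mean $\sigma_i\sigma_j(1-u)$, where $\sigma_i=\pm1$ records the order within pair $i$. Each pair occurs in an even number of determinants, so the signs cancel. Hence, for a common $W\ge0$,
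$$E[S_1\mid X]=W(1-u)^6(1+u),\qquad E[S_2\mid X]=W(1-u)^5(1+u)^2.$$

Thus $\hat D=S_1+S_2$ and $\hat N=S_2-S_1$ satisfy (2). Twenty vertices suffice for regression on $u$, with unknown hemisphere labels and arbitrary distributions of the degree corrections.

The angle itself is $\arccos\sqrt u$, so Theorem 3(c) applies for $0<u<1$ with $n\ge C\sqrt{\log L}$. Conversely, fix one ray and move the endpoint of the other along a nonradial segment. The angle is then the arctangent of a nonconstant Möbius function of $s$, and it gains $\pi$ along a suitable loop. For a nonzero slope, Theorem 5(b) shows that order $\sqrt{\log L}$ vertices are necessary.

# 4 Discussion

Supervised learning in the MLSM does not require accurate estimation of any single graph. The size it does require depends on the link and on the algebraic form of the feature. Even replacing an angle by its squared cosine changes the answer.

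The results have several limits. We give no general numerical bound on $m$, and the variances may be large at practical sample sizes. The regression lower bounds use binary responses, so they do not cover a model in which the errors are known to be Gaussian. Theorem 4 loses a factor $L^{o(1)}$. Whether that factor can be removed with fewer than order $\log L/\log\log L$ vertices remains open.

# Appendix A: Proofs of Theorems

## A.1 Features as Ratios

We use two standard facts.

**(F1)** If a rational function on $\mathbb C^N$ is constant on the fibers of a rational map $f$ within a nonempty Zariski open set, then it is a rational function of $f$ [14, Lecture 7]. If both have real coefficients, so may the representation.

**(F2)** A polynomial in $x_1,\dots,x_h\in\mathbb R^d$ that is invariant under the orthogonal group $\mathbb O(d)$ is a polynomial in the inner products $x_i^\top x_j$ [21].

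Let $\lambda_k$ be the first coordinate of $b_{k1}$. Put $\tilde p_k(s)=p_k(s/\lambda_k)$, with coefficients $\tilde b$. Let $U$ be a nonempty Zariski open set on which the following hold:

- the $b_{kr}$ span the space, and the first coordinates of $b_{k1}$ and $b_{kR}$ are nonzero;
- the complex curves $p_k(\mathbb C)$ are distinct;
- $p_k$ has no complex zero other than $t=0$.

We shrink $U$ finitely many times below.

For $b\in U$, each $p_k$ is injective outside a finite set. Indeed, it is proper, vanishes only at $0$, and has $p_k'(0)\ne0$, so no $t$ near $0$ shares its image with another point. The set of $t$ that do share their image is constructible and misses a disc, so it is finite.

Two such parameterizations of one curve differ by a Möbius map fixing $\infty$ and $0$, which is a rescaling. Therefore $\bigcup_kp_k(\mathbb C)$ determines $\tilde p_1,\dots,\tilde p_K$ up to order.

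**Lemma 1.** *The set $U$ can be chosen with the following property. Let $b_0\in U$ be real. Let $u$ be a vector of rational functions of $b$, defined at $b_0$ and invariant under relabeling and rescaling. Then there are $h$ and polynomials $D,N$ on $(\mathbb R^d)^h$ such that $N=u(b)D$ on $\mathcal C_b^h$ wherever $u$ is defined, and $D$ is not identically zero on $\mathcal C_{b_0}^h$.*

*Proof.* Let $v(x)$ list the monomials of degree at most $KR$. Let $S_b$ be the span of $v(x)$ over the complex curves. Their union is cut out by polynomials of degree at most $KR$: to exclude a given point, project generically to a plane and multiply the $K$ implicit equations. Hence $S_b$ determines the union.

Let $h=\max_b\dim S_b$. Let $\Delta(x_1,\dots,x_h)$ be the vector of maximal minors of $[v(x_1)\cdots v(x_h)]$. Choose indices $k_i$ and real $t_i$ so that
$$\pi(b)=\Delta(p_{k_1}(t_1),\dots,p_{k_h}(t_h))$$
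is not identically zero. When $\pi(b)\neq0$, it is the Plücker vector of $S_b$, and $\Delta(x)$ is a multiple of it for every $x\in\mathcal C_b^h$.

Let $\psi$ be a polynomial in $\tilde b$ that is symmetric under relabeling. The ratios of the entries of $\pi(b)$ determine $\psi$. By (F1), $\psi=P(\pi)/Q(\pi)$ for homogeneous $P,Q$ of equal positive degree. Take $N=P(\Delta)$ and $D=Q(\Delta)$. The identity $N=\psi D$ holds for generic $b$, and by continuity wherever $\psi$ is defined. Also, $D$ is not identically zero on $\mathcal C_b^h$ when $Q(\pi(b))\ne0$.

The symmetric polynomials form a finitely generated algebra. Shrink $U$ so that $Q(\pi(b))\neq0$ for each generator. Representations at $b_0$ are closed under sums, products and quotients with denominator nonzero at $b_0$, by the usual rules for fractions applied in disjoint sets of variables. The same rules give a common denominator for a vector.

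Finally, write $u=P(\tilde b)/Q(\tilde b)$ for new polynomials with $Q(\tilde b_0)\ne0$. Summing over relabelings $\sigma$ gives
$$u=\frac{\sum_\sigma P(\sigma\tilde b)Q(\sigma\tilde b)}{\sum_\sigma Q(\sigma\tilde b)^2},\tag{5}$$
a quotient of symmetric polynomials whose denominator is positive at $b_0$. ∎

Write $F(D)=\int D\,dF^{\otimes h}$. Such integrals are exactly the polynomials in the moments of $F$.

**Lemma 2.** *The set $U$ can be chosen with the following further property. Let $\omega_0$ have $b_0\in U$. Let $u$ be a vector of rational functions of $\omega$, defined at $\omega_0$ and invariant under relabeling. Then there are polynomials $D,N$ with $F_\omega(N)=u(\omega)F_\omega(D)$ identically and $F_{\omega_0}(D)\ne0$.*

*Proof.* Fix $k$. Generic injectivity and (F1) give $s=G(\tilde p_k(s))/H(\tilde p_k(s))$, where $G,H$ are polynomials with coefficients in $\mathbb R[\tilde b]$. Let $f_j$ be the resultant that defines the projection of curve $j$ onto the first two coordinates. Set
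$$c_k(s)=H(\tilde p_k(s))^{R-1}\prod_{j\ne k}f_j(\tilde p_k(s)).$$
This is a nonzero polynomial in $(\tilde b,s)$. Shrink $U$ so that $c_k(\lambda_k)\ne0$.

Repeated division by the first coordinate of $\tilde p_k$ writes any polynomial in $s$ as a combination of $1,\dots,s^{R-1}$ whose coefficients are polynomials in that coordinate. So any multiple $g$ of $c_k$ is the restriction to curve $k$ of a polynomial in $x$ that vanishes on the other curves. It follows that
$$I(g):=\alpha_k\,E\,g(\lambda_kt),\qquad t\sim\mathrm{Beta}(\theta),$$
is a linear combination of moments of $F_\omega$, with coefficients rational in $\tilde b$ and defined on $U$.

Integration by parts gives, for polynomials $g$,
$$E\big[t(1-t)g'(t)+\{\theta_1(1-t)-\theta_2t\}g(t)\big]=0.\tag{6}$$
For $g$ divisible by $c_k^2$, this becomes
$$\lambda_kI(sg')+\theta_1\lambda_kI(g)-(\theta_1+\theta_2)I(sg)=I(s^2g').\tag{7}$$

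The three functionals on the left are linearly independent at $\omega_0$. To see this, suppose $a_1I(sg')+a_2I(g)+a_3I(sg)=0$ for all such $g$. Take $g=c_k^2(s/\lambda_k)^j$, divide by $jEt^j$, and let $j\to\infty$. The Beta law tilted by $t^j$ concentrates at $1$, so $a_1\alpha_kc_k(\lambda_k)^2=0$ and $a_1=0$. Taking $g=c_k^2(a_2+a_3s)$ then gives $a_2=a_3=0$.

Cramer's rule, applied to three instances of (7), now expresses $\lambda_k$ and $\theta$ as rational functions of $\tilde b$ and the moments, with denominators nonzero at $\omega_0$. The same follows for $\alpha_k=I(c_k^2)/Ec_k(\lambda_kt)^2$ and $b_{kr}=\lambda_k^r\tilde b_{kr}$, and hence for $u$.

The moments are invariant under relabeling. Symmetrizing as in (5) therefore makes $u$ a quotient of polynomials in the moments whose coefficients are symmetric polynomials in $\tilde b$. By Lemma 1, each coefficient has the form $F_\omega(ND)/F_\omega(D^2)$. This denominator is positive at $\omega_0$, because the support of $F_{\omega_0}$ is Zariski dense in $\mathcal C_{b_0}$. Clearing denominators finishes the proof. ∎

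We call $b$ *regular* if $b=Gb_1$ for some $G\in GL_d(\mathbb R)$ and real $b_1\in U$. Both lemmas extend to regular $b_0$: apply them to $u(G\,\cdot)$ and replace $x$ by $G^{-1}x$. When $KR=d$, the bases form a single orbit, which meets $U$, so every basis is regular.

**Lemma 3.** *Let $D,N$ be polynomials in the inner products of $x_1,\dots,x_h$. There are statistics on these vertices and finitely many additional ones with conditional means $WD$ and $WN$. Every edge used meets an additional vertex. The factor $W\ge0$ is a polynomial in the additional latent vectors, and $EW>0$ if the latent support spans $\mathbb R^d$.*

*Proof.* Take disjoint sets $I_1,I_2,I_3$ of $d$ additional vertices, with latent matrices $X_1,X_2,X_3$. Each monomial below uses distinct edges, even when $i=j$. Hence
$$E[\det A_{I_1I_2}\mid X]=\det X_1\det X_2,$$
$$E[A_{iI_2}\operatorname{adj}(A_{I_1I_2})A_{I_1j}\mid X]=\det X_1\det X_2\;x_i^\top x_j.$$
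Multiplying by $\det A_{I_2I_3}\det A_{I_3I_1}$ gives estimators of $1$ and $x_i^\top x_j$ with the common factor $(\det X_1\det X_2\det X_3)^2$.

Pad all monomials of $D,N$ with ones to a common length. Use a separate triple of sets for each position in a monomial, and let $W$ be the product of their factors. ∎

*Proof of Theorem 1.* Fix $\omega_0$ and take $D,N$ from Lemma 2. Using Haar measure on $\mathbb O(d)$, put
$$D^*(x,x')=\int D(Gx)D(Gx')\,dG,\qquad N^*(x,x')=\int N(Gx)D(Gx')\,dG.$$
Invariance of $u$ gives $F_\omega(N^*)=uF_\omega(D^*)$. Also $F_\omega(D^*)=\int F_{G\omega}(D)^2\,dG$ is nonnegative, and it is positive at $\omega_0$. For shape features, use Lemma 1 instead and set $x'=x$. Then $N^*=uD^*$ and $D^*\ge0$ hold pointwise on $\mathcal C_b^h$.

Each $F_\omega(D^*)$ is a polynomial in $\omega$ divided by a positive polynomial in $\theta$. By Hilbert's basis theorem, finitely many choices of $\omega_0$ give functions with the same common zeros as all of them. Add the corresponding pairs $(D^*,N^*)$. The resulting denominator is positive at every $\omega$ in the statement. Now apply (F2) and Lemma 3.

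In the shape case, the summed $D^*$ is nonnegative and not identically zero on $\mathcal C_b^h$. Its integral is therefore positive under any law with infinite support on each curve. ∎

## A.2 Graphs of Fixed Size

Let $\mathcal V_n$ be the span of the functions $\omega\mapsto P_\omega(A=a)$ over graphs $a$ on $n$ vertices. The next lemma adapts the duality between moment matching and approximation [16].

**Lemma 4.** *Let $y$ be binary. Suppose that $\|g\mu_\beta-h\|_{L^1(\nu)}\ge\varepsilon\|g\|_{L^1(\nu)}$ for all $g,h\in\mathcal V_n$, and that $|\mu_{\beta'}-\mu_\beta|\le\varepsilon/2$. Then for some law $\Pi$ with $\nu/2\le\Pi\le3\nu/2$, the models $(\Pi,\beta)$ and $(\nu,\beta')$ give the same law of $(A,y)$.*

*Proof.* The linear functional $g\mu_\beta-h\mapsto\int g(\mu_{\beta'}-\mu_\beta)\,d\nu$ is well defined and has norm at most $1/2$. By the Hahn–Banach theorem, it is integration against a function $\rho$ with $|\rho|\le1/2$. Put $\Pi=(1+\rho)\nu$. For all $g\in\mathcal V_n$, including $g=1$,
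$$\int g\,d\Pi=\int g\,d\nu,\qquad\int g\mu_\beta\,d\Pi=\int g\mu_{\beta'}\,d\nu.$$
These integrals determine the law of $(A,y)$. ∎

*Proof of Theorem 2.* (a) Given $\omega$, the two blocks and the response are independent. By (1), $H=E[(E_\omega\hat D)^2uu^\top]$ is positive definite, and $\hat N'(\hat D''y-\beta^\top\hat N'')$ has mean zero. The statistics are bounded, so the law of large numbers and the central limit theorem give the claim.

(b) Let $\nu$ be uniform on the ball. Choose $\beta$ with $\beta_1\neq0$ and $0<\mu_\beta<1$. Every element of $\mathcal V_n$ is a rational feature, so $g\mu_\beta\notin\mathcal V_n$ for nonzero $g\in\mathcal V_n$. Since $\mathcal V_n$ has finite dimension, the inequality in Lemma 4 holds for some $\varepsilon>0$. Apply the lemma to a nearby $\beta'$ with a different slope. ∎

## A.3 Matching the Oracle

The following lemma rests on a Cauchy estimate for elementary symmetric functions of centered variables. Related bounds appear in [13].

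**Lemma 5.** *Let $z_1,\dots,z_B\in[-1,1]^r$ have mean $\bar z$. Suppose $|Q|\le1$ on the complex polydisc of radius $\eta$ about $\bar z$. If $\deg Q\le cB$, then $|Q^\flat(z_1,\dots,z_B)-Q(\bar z)|\le C/B$. Here $c,C$ depend only on $r$ and $\eta$.*

*Proof.* Put $v_j=z_j-\bar z$. The coefficient of $v^\gamma$ in $Q(\bar z+v)$ has modulus at most $\eta^{-|\gamma|}$. For $|\gamma|=i$, the blossom of $v^\gamma$ at $(v_j)$ is
$$\frac{\gamma!}{i!}\binom Bi^{-1}[\xi^\gamma]\prod_j(1+\xi^\top v_j).$$
We have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $\sum_j v_j=0$. So the product has modulus at most $e^{i/2}$ when every coordinate of $\xi$ has modulus $\sqrt{i/B}/(2r)$. By Cauchy's estimate and $\binom Bi\ge(B/i)^i$, the blossom has modulus at most $(4er^2i/B)^{i/2}$.

The linear terms vanish, and there are at most $r^i$ monomials of degree $i$. The error is thus at most $\sum_{2\le i\le cB}(C_1i/B)^{i/2}$, which is $O(1/B)$ if $C_1c\le1/4$. ∎

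**Lemma 6.** *Let $\mathcal U$ be a bounded complex neighborhood of $u(\Omega)$, and write $\|P\|=\sup_{\mathcal U}|P|$. For large $n$, Algorithm 1 with $k=\lfloor cJ\rfloor$ satisfies*
$$E_\omega T(P)=w(\omega)P(u(\omega)),\qquad |T(P)-P(u(\omega))|\le Z\|P\|,\qquad E_\omega Z^2\le C/n,$$
*where $w$ and $Z$ do not depend on $P$. In particular $|w|\le C$.*

*Proof.* Compactness and (1) give $\delta>0$, and $B$ is of order $J$. Fix $\omega$. Condition on the coins and, in the shape case, also on $X$. The block statistics are then independent, and by (1) or (2) the mean of $Y_j$ is $D_j(1,u)$ for a scalar $D_j$.

The blossom is affine in each argument, and $Q(s,su)=M(s)P(u)$. Hence $Q^\flat(Y_1,\dots,Y_B)$ has conditional mean $M^\flat(D_1,\dots,D_B)P(u)$. The indicator is conditionally independent of the main blocks. This proves the first identity.

Let $(\bar D,\bar N)$ be the mean of the $Y_j$. For a small fixed $\eta\le\delta/8$, let $\mathcal E$ be the event
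$$|\bar D-\bar D'|\le\delta/4,\qquad\|\bar N-u\bar D\|_\infty\le\eta.$$
Apply Hoeffding's inequality to the coins given the graph for the first condition, and under the conditioning above for the second. This gives $P(\mathcal E^c)\le Ce^{-c_1B}$. We also have $E\|\bar N-u\bar D\|^2\le C/B$.

On $\mathcal E\cap\{\bar D'\ge\delta/2\}$ we have $\delta/4\le\bar D\le1$. For small $\eta$, every $(s,v)$ in the polydisc of radius $\eta$ about $(\bar D,\bar N)$ has $v/s$ in a small ball about $u$ lying well inside $\mathcal U$. It also has $|s/2|\le1$ and $|1-s/2|\le1-\delta/16$. For large $C_0$, therefore,
$$|1-M(s)|\le(eC_0)^k(1-\delta/16)^{(C_0-1)k}\le2^{-k}.$$
Since $\deg Q\le C_0k$, Lemma 5 applies when $c$ is small. Together with Cauchy's estimate for $P$, it gives
$$|T(P)-P(u)|\le C\big(B^{-1}+2^{-k}+\|\bar N-u\bar D\|\big)\|P\|.$$

On $\mathcal E\cap\{\bar D'<\delta/2\}$ the error is at most $\|P\|$, and the mean of $\hat D$ over all blocks is below $5\delta/8$. That mean has expectation at least $\delta$. Its variance is $O(1/n)$, because each block meets a fraction $O(1/n)$ of the blocks. So this event has probability $O(1/n)$.

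On $\mathcal E^c$, bound $|T(P)|$ by the sum of the absolute coefficients of $Q$, which is at most $C_2^k\|P\|$. Choose $c$ so small that $C_2^{2k}\le e^{c_1B/2}$. Adding the three bounds defines $Z$. ∎

*Proof of Theorem 3.* Let $f$ be the identity in cases (a) and (b). The oracle score is
$$\psi(u,y;\beta')=f(u)\{y-\mu(\beta'^\top f(u))\}.$$
We construct $\psi_k$, affine in $y$ and of degree at most $k$ in $u$, with two properties. First, $\psi_k-\psi$ and its derivative in $\beta'$ are $o(1)(1+|y|)$ uniformly on $\mathcal U\times\mathcal B$, for a small fixed $\mathcal U$. Second, $\|E[\psi_k(u,y;\beta)\mid\omega]\|\le\epsilon_k$ with $\sqrt L\,\epsilon_k\to0$.

In case (a), take $\psi_k=\psi$, so that $\epsilon_k=0$. In case (c), truncate the Chebyshev expansion of $\psi$ in $u$. Analyticity gives geometric convergence on a complex neighborhood of the box, so $\epsilon_k\le Ce^{-ck}$.

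In case (b), put $z=\beta'^\top u$ and $j=\lfloor(k-1)/2\rfloor$. Let $E_j$ be the Taylor polynomial of $e^z$ of degree $j$. Let $G_j$ be the Chebyshev truncation of $1/(1+e^z)$ of degree $j$, on an interval containing all real values of $z$ in use. Set
$$\psi_k=u\,G_j(z)\{y-(1-y)E_j(z)\}.$$
This converges to $\psi$. At the true $\beta$, its conditional mean is
$$u\,G_j(z)\{1-\mu(z)\}\{e^z-E_j(z)\}.$$
Thus $\epsilon_k\le C^j/j!\le Ce^{-ck\log k}$. In each case the hypothesis on $J$ gives $\sqrt L\,\epsilon_k\to0$.

Let $\hat\beta$ minimize over $\mathcal B$ the norm of
$$\hat\Psi(\beta')=L^{-1}\sum_\ell T_\ell\big(\psi_k(\cdot,y_\ell;\beta')\big).$$
Let $\Psi^\circ$ be the average oracle score and $\Psi=E\Psi^\circ$. By Lemma 6, $\hat\Psi-\Psi^\circ$ and its derivative are uniformly $o_P(1)$. At $\beta$, its summands are i.i.d. with second moment $o(1)$. Their mean is $O(\epsilon_k)$, because $y$ and $A$ are independent given $\omega$. Hence
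$$\sqrt L\,\{\hat\Psi(\beta)-\Psi^\circ(\beta)\}=o_P(1).$$

Chebyshev's inequality and Lipschitz continuity show that $\Psi^\circ-\Psi$ and its derivative are also uniformly $o_P(1)$. Since $\Psi(\beta)=0$ and $-\partial\Psi\succeq cI$ on $\mathcal B$, the estimator $\hat\beta$ is consistent. With probability tending to one it is an interior minimizer at which the Jacobian is invertible, so it is a zero of $\hat\Psi$. The mean value theorem gives
$$\hat\beta-\beta=-\partial\Psi(\beta)^{-1}\Psi^\circ(\beta)+o_P(L^{-1/2}).$$
The oracle has the same expansion. ∎

## A.4 Classification on the Beta Parameters

The shape of a curve determines $t$ only up to an unknown scale. We therefore need homogeneous polynomials, from which that scale factors out. Let $\|\cdot\|_1$ denote the sum of the absolute coefficients.

**Lemma 7.** *Let $t_1,\dots,t_5$ be i.i.d. $\mathrm{Beta}(\theta)$ and $k\ge1$. For $\gamma\in\mathbb N^2$ with $|\gamma|\le k$, there are homogeneous polynomials $H_\gamma$ of degree $15k+6$, not depending on $\theta$, such that*
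$$EH_\gamma(t_1,\dots,t_5)=w_k(\theta)\,\theta^\gamma,\qquad\|H_\gamma\|_1\le C^kk^{|\gamma|},\qquad C^{-k}\le w_k(\theta)\le C^k.$$
*The constant is uniform for $\theta$ in a compact subset of $(0,\infty)^2$.*

*Proof.* We first multiply by $\theta$ using two variables. Let $\chi(t_4,t_5)$ be divisible by $t_4-t_5$, and take $(g_4,g_5)$ equal to
$$\frac{\chi}{t_4-t_5}\,(t_5,\,-t_4)\qquad\text{or}\qquad\frac{\chi}{t_4-t_5}\,(1-t_5,\,t_4-1).$$
Applying (6) in each variable shows that $\sum_{l=4,5}t_l(1-t_l)\,\partial g_l/\partial t_l$ has mean $\theta_1E\chi$ or $\theta_2E\chi$, respectively.

Start from $\chi_0=(t_4-t_5)^{2k}$. After $i\le k$ operations, the result is $(t_4-t_5)^{2k-2i}$ times a polynomial of degree at most $3i$ and norm at most $(Ck)^i$. We obtain $\chi_\gamma$ of degree at most $3k$, with mean $\theta^\gamma E\chi_0$ and norm at most $C^kk^{|\gamma|}$. By Jensen's inequality, $C^{-k}\le E\chi_0\le1$.

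Next we find polynomials in three variables with different degrees and equal means. Let $\kappa=3k$. On $t_1>t_2>t_3$, use the elementary symmetric functions $e_1,e_2,e_3$ as coordinates. The Jacobian has modulus $\Delta=\prod_{i<j}(t_i-t_j)$, and $\Delta^2$ is a polynomial in $e$. For $0\le j\le\kappa$, put
$$\xi_j=\frac{(-1)^{\kappa+j}}{\kappa!}\,\Delta\;\partial_{e_1}^j\partial_{e_2}^{\kappa-j}\,\Delta^{2\kappa+1}.$$
A derivative of $\Delta^{2\kappa+1}$ of order $i\le\kappa$ is $\Delta^{2\kappa+1-2i}$ times a polynomial in $e$ of degree $O(i)$ and norm at most $(C\kappa)^i$. Thus $\xi_j$ is a symmetric polynomial in $t_1,t_2,t_3$ with $\|\xi_j\|_1\le C^\kappa$. It is homogeneous of degree $4\kappa+6+j$.

The joint density of $(t_1,t_2,t_3)$ is $\mathrm B(\theta)^{-3}e_3^{\theta_1-1}(1-e_1+e_2-e_3)^{\theta_2-1}$, where $\mathrm B$ is the Beta function. Suppose first that $\theta_2>\kappa+1$, and integrate by parts $\kappa$ times at fixed $e_3>0$. The boundary lies in $\{\Delta=0\}\cup\{t_1=1\}$, where all boundary terms vanish. With $\tau=\kappa+1$, we get
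$$\kappa!\,E\xi_j=\frac{\Gamma(\theta_2)}{\Gamma(\theta_2-\kappa)}\,\frac{S(\theta_1,\theta_2-\kappa,\tau)}{\mathrm B(\theta)^3}.$$
Here $S$ is Selberg's integral [10], which for positive arguments is
$$S(a,a',\tau)=\int_{[0,1]^3}|\Delta|^{2\tau}\prod_it_i^{a-1}(1-t_i)^{a'-1}dt=\prod_{l=0}^2\frac{\Gamma(a+l\tau)\Gamma(a'+l\tau)\Gamma(1+(l+1)\tau)}{\Gamma(a+a'+(l+2)\tau)\Gamma(1+\tau)}.$$
Substitution gives
$$E\xi_j=\frac{\Gamma(\theta_2)\Gamma(\theta_2+1)\Gamma(\theta_2+1+\tau)}{\kappa!\,\mathrm B(\theta)^3}\prod_{l=1}^3\frac{\Gamma(\theta_1+(l-1)\tau)\Gamma(1+l\tau)}{\Gamma(\theta_1+\theta_2+1+l\tau)\Gamma(1+\tau)}.$$
Both sides are analytic in $\theta_2>0$, so the formula holds for all $\theta$. It is positive and does not depend on $j$. In Stirling's formula the terms $\tau\log\tau$ cancel, so it lies between $C^{-\kappa}$ and $C^\kappa$.

Finally, let $\chi_{\gamma,i}$ be the homogeneous part of $\chi_\gamma$ of degree $i$. Set $H_\gamma=\sum_{i=0}^\kappa\chi_{\gamma,i}\,\xi_{\kappa-i}$. This is homogeneous of degree $5\kappa+6$, and the claim holds with $w_k=E\chi_0\,E\xi_0$. ∎

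*Proof of Theorem 4.* Write $b_r=b_{1r}$. Let $\Lambda(b)$ be the projection onto $b_1$ along $b_2,\dots,b_R$, so that $\Lambda p(t)=tb_1$. It is invariant under rescaling, and $\Lambda(Gb)=G\Lambda(b)G^{-1}$. Lemma 1 gives $N=\Lambda D$ on $\mathcal C_b^h$. For two further latent vectors $x_o$ and $x_i=p(t_i)$,
$$\int_{\mathbb O(d)}(Gx_o)^\top N(Gx)(Gx_i)\,D(Gx)\,dG=(x_o^\top b_1)\,t_i\int_{\mathbb O(d)}D(Gx)^2\,dG.$$

Add finitely many such identities and apply (F2) and Lemma 3, as for Theorem 1. We obtain statistics $\hat D,\hat N\in[-1,1]$ on a block of $m$ vertices together with $o$ and $i$. They use only edges that meet the block, and
$$E[\hat D\mid X]=\mathsf D,\qquad E[\hat N\mid X]=\mathsf D\,\lambda t_i,\qquad\lambda=x_o^\top b_1.$$
Here $\mathsf D\ge0$ is a polynomial in the latent vectors of the block, with $E\mathsf D\ge c$ on $\Omega$. Admissibility gives $\lambda\ge0$. Since $b_1^\top p(t)>0$ for small $t>0$, compactness gives $E\lambda\ge c$.

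Choose a prime $q$ of order $n$ with $(m+6)q\le n$, and form the blocks (4). For each slope $v$, reserve a group of six further vertices $o,1,\dots,5$. Assign $\lfloor q/5\rfloor$ blocks of slope $v$ to each of the vertices $1,\dots,5$ in that group, using each block at most once. Statistics on different blocks use disjoint edges.

Let $k$ be the largest integer with $15k+6\le\lfloor q/5\rfloor$. In $H_\gamma$, replace each power $t_i^j$, including $j=0$, by the product of $\hat N$ on $j$ of the blocks of vertex $i$ and $\hat D$ on its other blocks. By homogeneity, the conditional mean is $\lambda^{15k+6}H_\gamma(t)$ times the product of $\mathsf D$ over the assigned blocks of the group.

Split any $\gamma$ with $|\gamma|\le qk$ into $q$ multi-indices of size at most $k$, and multiply the resulting statistics of the $q$ groups. This gives $T_\gamma$ with
$$E_\omega T_\gamma=w(\omega)\theta^\gamma,\qquad|T_\gamma|\le e^{Cn^2}n^{|\gamma|},\qquad w=\big(w_kE\lambda^{15k+6}\big)^q\,E\prod_{\text{assigned blocks}}\mathsf D.$$

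We claim that $e^{-Cn^2}\le w\le e^{Cn^2}$. Lemma 7 and Jensen's inequality handle the first factor. For the second, $\mathsf D\ge c$ on a product of $m$ intervals of $t$, each of probability at least $c$. With probability at least $c^{mq}$, every vertex $(i,\cdot)$ lies in the $i$th interval, and then the product is at least $c^{q^2}$. It is always between $0$ and $1$.

Now use the score of the exponential loss [11]. With $z=\beta'^\top\varphi$,
$$\psi(\theta,y;\beta')=\varphi\{ye^{-z/2}-(1-y)e^{z/2}\}=\sum_\gamma\psi_\gamma(y;\beta')\theta^\gamma.$$
Its coefficients satisfy $\sum_{|\gamma|=i}\sup_{y,\beta'}\|\psi_\gamma\|\le C^{i+1}/i!$. Let $\hat\beta$ minimize over $\mathcal B$ the norm of
$$\hat\Psi(\beta')=L^{-1}\sum_\ell\sum_{|\gamma|\le qk}\psi_\gamma(y_\ell;\beta')T_{\gamma,\ell}.$$

Put $\Psi=E[w\psi]$. The sample means of $yT_\gamma$ and $(1-y)T_\gamma$ have standard deviation at most $e^{Cn^2}n^{|\gamma|}L^{-1/2}$. Truncating the series costs at most $e^{Cn^2}C^{qk}/(qk)!$, and $qk\ge cn^2$. Therefore
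$$E\sup_{\mathcal B}\|\hat\Psi-\Psi\|\le e^{Cn^2}\big(L^{-1/2}+e^{-cn^2\log n}\big).$$
Finally, $\Psi(\beta)=0$ and $-\partial\Psi\succeq e^{-Cn^2}I$ on $\mathcal B$. Hence $\|\hat\beta-\beta\|\le2e^{Cn^2}\sup_{\mathcal B}\|\hat\Psi-\Psi\|$. ∎

## A.5 Necessary Graph Sizes

Part (b) of the next lemma is a form of Gonchar's principle that very fast rational approximation forces a function to be single-valued [12].

**Lemma 8.** *Let $f$ be analytic on $[-1,1]$, and let $g,h$ be polynomials of degree at most $\kappa$, where $\kappa\ge2$. Then $\|gf-h\|_{L^1}\ge\varepsilon\|g\|_{L^1}$, with*

*(a) $\varepsilon=\kappa^{-C\kappa}$ if $f=e^z/(1+e^z)$ for a nonconstant real rational $z$ without poles on $[-1,1]$;*

*(b) $\varepsilon=C^{-\kappa}$ if $f$ is multivalued.*

*Proof.* For polynomials of degree $O(\kappa)$, the $L^1$ norm on the interval, the maximum on a fixed disc, and the coefficient norm agree up to factors $C^\kappa$. Normalize $\|g\|_{L^1}=1$ and suppose $\zeta=\|gf-h\|_{L^1}\le1$. Then $g$ and $h$ are bounded by $C^\kappa$ on fixed compact sets.

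Cauchy's bound on the derivative gives $|gf-h|\le C^\kappa\zeta^{1/2}$ on the interval. The two-constants theorem [19, Theorem 4.3.7] bounds the logarithm of the modulus of a holomorphic function by the average of its boundary bounds under harmonic measure. Applying it along any fixed chain of discs through which $f$ continues gives
$$|gf-h|\le C^\kappa\zeta^c\tag{8}$$
on those discs.

(b) Follow the closed path to a second branch $\tilde f$, and subtract the two instances of (8). On a disc where $|f-\tilde f|\ge c$, this gives $|g|\le C^\kappa\zeta^c$. Hence $1\le C^\kappa\zeta^c$.

(a) Put $g_0=g-h$. By (8), the function $\mathsf E=g_0e^z-h=(1+e^z)(gf-h)$ is bounded by $C^\kappa\zeta^c$ on a small disc. It suffices to show that
$$\|g_0\|_1\le\kappa^{C\kappa}\zeta^c,\tag{9}$$
because the same bound then follows for $h$ and for $g$.

The function $z$ has a pole on the Riemann sphere. If that pole is a finite point $s_*$, substitute $s=s_*+1/s'$ and multiply $\mathsf E$ by $s'^\kappa$. This changes norms by at most $C^\kappa$. We may thus assume $z=P/Q$ with $\deg P>\deg Q$. Then $W=P'Q-PQ'$ is nonzero and has degree at least $2\deg Q$.

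The $j$th derivative of $g_0e^z$ is $g_je^zQ^{-2j}$, where
$$g_{j+1}=Wg_j+Q^2g_j'-2jQQ'g_j.$$
For $j\le\kappa+1$, these polynomials have degree $O(\kappa)$. Use the norm $|\sum a_is^i|_\rho=\sum|a_i|\rho^i$ with $\rho=C_1\kappa$. The last two terms have norm at most $C\kappa\rho^{2\deg Q-1}|g_j|_\rho$. For large $C_1$, the leading term of $W$ dominates, and so $|g_{j+1}|_\rho\ge c|g_j|_\rho$.

Differentiating $\mathsf E$ a total of $\kappa+1$ times removes $h$. Cauchy's estimate on a smaller disc gives $\|g_{\kappa+1}\|_1\le(\kappa+1)!\,C^\kappa\zeta^c$. Therefore
$$\|g_0\|_1\le|g_0|_\rho\le C^\kappa|g_{\kappa+1}|_\rho\le\kappa^{C\kappa}\zeta^c,$$
which is (9). ∎

*Proof of Theorem 5.* The probability $P_\omega(A=a)$ has degree at most $n(n-1)$ in $b$ and at most $n$ in $\alpha$. It depends on $\theta$ through products of $n$ Beta moments of order at most $Rn$. Multiplication by
$$\prod_{j=0}^{Rn-1}(\theta_1+\theta_2+j)^n$$
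therefore turns each element of $\mathcal V_n$ into a polynomial of degree $O(n^2)$ along each segment. The ratio of the maximum to the minimum of this factor on a segment is at most $e^{Cn^2}$. If only $\alpha$ varies, the elements of $\mathcal V_n$ are already polynomials of degree at most $n$.

Apply Lemma 8 on each segment with $\kappa=O(J)$, and average the inequalities. Since $\mu_\beta$ is Lipschitz in $\beta$, Lemma 4 gives the result after enlarging $C$. ∎

# Bibliography

[1] Acharyya, A., Agterberg, J., Trosset, M. W., Park, Y., and Priebe, C. E. (2023). Semisupervised regression in latent structure networks on unknown manifolds. arXiv:2305.02473.

[2] Anonymous (2025). Classification and regression on random dot product graphs. Manuscript dated October 17, 2025.

[3] Athreya, A., Tang, M., Park, Y., and Priebe, C. E. (2021). On estimation and inference in latent structure random graphs. *Statistical Science*, 36(1):68–88.

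[4] Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

[5] Bickel, P. J., Chen, A., and Levina, E. (2011). The method of moments and degree distributions for network models. *The Annals of Statistics*, 39(5):2280–2301.

[6] Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80(4):1337–1385.

[7] Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

[8] Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

[9] Dharmawan, S. H. and Chin, P. (2026). Bounded-order non-identifiability in latent structure block models: The fiber in closed form. arXiv:2611.23547.

[10] Forrester, P. J. and Warnaar, S. O. (2008). The importance of the Selberg integral. *Bulletin of the American Mathematical Society*, 45(4):489–534.

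[11] Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *The Annals of Statistics*, 28(2):337–407.

[12] Gonchar, A. A. (1972). A local condition of single-valuedness of analytic functions. *Mathematics of the USSR-Sbornik*, 18:151–167.

[13] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[14] Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

[15] Hausman, J. A., Newey, W. K., Ichimura, H., and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics*, 50(3):273–295.

[16] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

[17] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32.

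[18] Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4):323–358.

[19] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[20] Trosset, M. W. and Priebe, C. E. (2026). Learning submanifolds for subsequent inference on random dot product graphs, Part 1: Theory. arXiv:2609.19357.

[21] Weyl, H. (1939). *The Classical Groups: Their Invariants and Representations*. Princeton University Press.

[22] Young, S. J. and Scheinerman, E. R. (2007). Random dot product graph models for social networks. In *Algorithms and Models for the Web-Graph*, pages 138–149. Springer.
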